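\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}

\title{Tightly Bounding the Excess Risk \\ under Per-Attribute Differential Privacy \\ in Empirical Risk Minimization for Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of linear models under per-attribute differential privacy, which hides every single entry of the data matrix.
When whole records must be hidden, the optimal excess risk over the Euclidean ball grows polynomially with the dimension.
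In this paper, we determine how much of this cost remains when the unit of privacy is an entry.
For $n$ instances with $d$ bounded private features, public labels and a convex Lipschitz loss, the optimal normalized excess risk is, up to absolute constants,
\[
 \frac{1}{n\varepsilon}+\min\left\{\frac{\sqrt d}{n\varepsilon},\ \frac{1}{(dn\varepsilon)^{1/4}},\ \frac{1}{\sqrt{d\varepsilon}}\right\}.
\]
The upper bound holds with pure privacy over every convex subset of the ball, and the lower bound holds with approximate privacy for the support vector machine.
The rate peaks at $d=n\varepsilon$ and then falls as the dimension grows.
When the labels are protected as well, we show that the optimal rate under $(\varepsilon,\delta)$-privacy is $\min\{\sqrt d/(n\varepsilon),1/\sqrt{n\varepsilon}\}$, up to a factor $\sqrt{\log(1/\delta)}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
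%%%%%%%%%%%%%%%%%%%%%%%%%

In this paper we consider how accurately a linear model, for example a support vector machine (SVM), can be fitted to sensitive data.
Differential privacy~\cite{dwork2006} requires that the distribution of the released model barely change when one record is replaced.
For high-dimensional data this requirement is expensive, and acceptable accuracy may need a privacy parameter so large that it says little.
\emph{Per-attribute} differential privacy~\cite{kifer2011,ghazi2023} gives a finer guarantee: it limits what can be learned about each single attribute of each person.
Ghazi, Kumar, Manurangsi and Steinke~\cite{ghazi2023} asked which tasks admit a per-attribute guarantee stronger than any achievable record-level one, and they found three such tasks.
Convex empirical risk minimization (ERM), one of the most studied tasks in private learning, is not among those they treat.
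As far as we know, its optimal error has remained open, as has the question of whether that error must grow with the dimension.

We answer both questions for linear models.
Concretely, let the data matrix be $X\in[-1,1]^{n\times d}$, let the coefficient vector range over a convex subset of the Euclidean unit ball, and let the loss be convex and $1$-Lipschitz in the prediction.
We divide the excess empirical risk by $\sqrt d$, which amounts to the usual scaling of the rows to norm at most one.
At the record level, the optimal value is $\min\{1,d/(n\varepsilon)\}$ under pure $\varepsilon$-privacy, and $\min\{1,\sqrt d/(n\varepsilon)\}$ up to logarithmic factors under $(\varepsilon,\delta)$-privacy~\cite{bassily2014}.
Table~\ref{tab:rates} gives the optimal value when the entries of $X$ are protected one at a time.
It is the same for pure and approximate privacy, and it is $O(1/\sqrt{n\varepsilon})$ in every dimension.
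For $d\le n\varepsilon$, hiding one entry costs as much as hiding a whole record with approximate privacy.
For larger $d$, the cost falls with the dimension until it reaches $1/(n\varepsilon)$.

\begin{table}[t]
\centering
\caption{Optimal normalized excess risk with private features, up to absolute constants (Theorem~\ref{theo:main}). The third range is empty when $n<\varepsilon^{-2}$.}
\label{tab:rates}
\medskip
\begin{tabular}{ll}
\hline
Dimension & Optimal excess risk \\
\hline
$d\le n\varepsilon$ & $\sqrt d/(n\varepsilon)$ \\
$n\varepsilon\le d\le\min\{n/\varepsilon,(n\varepsilon)^3\}$ & $(dn\varepsilon)^{-1/4}$ \\
$n/\varepsilon\le d\le n^2\varepsilon$ & $(d\varepsilon)^{-1/2}$ \\
$d\ge\min\{n^2\varepsilon,(n\varepsilon)^3\}$ & $1/(n\varepsilon)$ \\
\hline
\end{tabular}
\end{table}

The rates for $d>n\varepsilon$ come from two new mechanisms.
The first confines the solution to a sequence of shrinking cubes.
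After each step it replaces the objective by the distance between predictions and those of the current center, so that the sensitivity to an entry shrinks with the cube.
The second perturbs the primal and the dual problem at the same time, with one noise variable per column and one per row.
A change of one entry can then be absorbed exactly by moving two noise variables.

A further contribution is the optimal rate when the label is also a protected attribute.
This rate is again bounded independently of the dimension, and it matches a lower bound that holds when only the labels are private.
Finally, we show that the cost $\sqrt d/(n\varepsilon)$ in the first row of Table~\ref{tab:rates} is due to non-smoothness, and we determine how it depends on the smoothness of the loss.

\subsection{Related Works}

Private ERM was developed in~\cite{chaudhuri2011,kifer2012}, and its optimal record-level rates are due to~\cite{bassily2014}.
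The lower bounds there hold for linear losses with binary features over the ball, which are inside our problem class.
If the output may leave the constraint set, linear models admit dimension-independent bounds under approximate privacy~\cite{jain2014,song2021}, with rate $\min\{\sqrt d/(n\varepsilon),1/\sqrt{n\varepsilon}\}$ up to logarithms~\cite{arora2022}.
All of these upper bounds apply in the per-attribute model.
Our mechanisms always return a feasible point, and for $d\gg n\varepsilon$ Theorem~\ref{theo:main} improves polynomially even on the rate for infeasible outputs.

Attribute-level privacy appears in~\cite{kifer2011}.
The tasks studied in~\cite{ghazi2023} are query release, heavy hitters and robust learning of halfspaces.
Hardt and Roth~\cite{hardt2013} protect single entries in singular vector computation.
They exploit the fact that an entry affects $Xv$ only through $\|v\|_\infty$, which we also use, and their guarantees depend on the coherence of the matrix.
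We make no such assumption.
Label privacy~\cite{ghazi2021} and learning with semi-sensitive features~\cite{ghazi2024} protect one fixed part of each record and treat the remaining features as public.
In our setting no feature is public.

Our mechanisms build on several known techniques.
The first combines the exponential mechanism~\cite{mcsherry2007}, a Gaussian base measure as in~\cite{gopi2022}, and the shifted-Gaussian argument of PAC-Bayesian margin bounds~\cite{langford2002}.
Localization in phases was used in~\cite{feldman2020} with the Euclidean norm and a fixed loss.
The second mechanism extends objective perturbation~\cite{chaudhuri2011,kifer2012}.
Its analysis uses an observation of Hanada, Shibagaki, Sakuma and Takeuchi~\cite{hanada2016}: at the old primal-dual solution, a modified entry disturbs only the terms of its own row and column.
They use this to evaluate a duality gap quickly, whereas we cancel the two disturbances with noise.
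The testing step in our lower bounds is the private form of Assouad's method~\cite{acharya2021}.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Setup and Background}\label{sec:setup}
%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notations}
We write $[n]:=\{1,\dots,n\}$, and $B_2$ and $B_\infty$ for the unit balls of $\|\cdot\|_2$ and $\|\cdot\|_\infty$ in $\RR^d$.
The conjugate and the subdifferential of a convex function $f$ are $f^*$ and $\partial f$.
The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.
Throughout the paper we assume
\begin{align}\label{eq:standing}
 0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon/200,\qquad N:=n\varepsilon\ge1,
\end{align}
and we put $\rho:=d/N$.

\subsection{Convex Constrained Learning Problems}
A dataset $(X,y)$ consists of rows $x_1,\dots,x_n\in[-1,1]^d$ and labels $y_1,\dots,y_n$.
We are given a nonempty compact convex set $K\subseteq B_2$ and a loss $\phi(y,z)$ that is convex and $1$-Lipschitz in $z\in\RR$.
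With $\phi_i:=\phi(y_i,\cdot)$, the problem is
\begin{align}\label{eq:erm}
 \min_{w\in K}\ L(w):=\frac1n\sum_{i\in[n]}\phi_i(x_i^\top w).
\end{align}
A mechanism $\cM$ maps a dataset to a random point of $K$.
Its \emph{excess risk} on a dataset is $\EE L(\cM(X,y))-\min_KL$.
Since $L$ is $\sqrt d$-Lipschitz, we state results for the \emph{normalized excess risk}
\[
 \cE(\cM):=\frac1{\sqrt d}\,\sup_{(X,y)}\Big(\EE L(\cM(X,y))-\min_KL\Big).
\]

\paragraph{Example (SVM)}
Our running example is
\begin{align}\label{eq:svm}
 K=B_2,\qquad y\in\{\pm1\},\qquad \phi(y,z)=\max\{0,\kappa-yz\},\qquad \kappa:=\sqrt d/5.
\end{align}
Here $5L(w)/\sqrt d$ is the standard hinge risk of the classifier $5w$ on the rows $x_i/\sqrt d$.
Thus \eqref{eq:svm} is the SVM with rows of norm at most $1$ and coefficient vectors of norm at most $5$.

\subsection{Per-Attribute Differential Privacy}
Two distributions $P,P'$ are \emph{$(\varepsilon,\delta)$-indistinguishable} if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.
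A mechanism is \emph{$(\varepsilon,\delta)$-feature-private} if its output distributions are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in a single entry of $X$.
It is \emph{$(\varepsilon,\delta)$-feature-and-label-private} if the same also holds for datasets that differ in a single label.
Adaptive composition, post-processing and group privacy hold for these notions as they do for any neighbor relation.

\subsection{Sensitivity and Clipping}
Define the seminorm $A(v):=n^{-1}\|Xv\|_1$.
It satisfies
\begin{align}\label{eq:lipschitz}
 |L(v)-L(v')|\le A(v-v')\le\|v-v'\|_1.
\end{align}
Changing the entry $x_{ij}$ moves one prediction by at most $2|v_j|$.
Hence, if $L'$ and $A'$ are computed after one entry of $X$ is changed,
\begin{align}\label{eq:sensitivity}
 |L(v)-L'(v)|\le\frac{2\|v\|_\infty}{n},\qquad |A(v)-A'(v)|\le\frac{2\|v\|_\infty}{n}.
\end{align}
Large coefficients are therefore the expensive ones, and a vector in $B_2$ has few of them.
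For $\tau>0$ define the compact convex set
\[
 K_\tau:=\Big\{v\in B_2\cap\tau B_\infty\ \Big|\ \min_{w\in K}\|w-v\|_1\le1/\tau\Big\}.
\]
For $v\in K_\tau$, let $\Pi(v)$ be the point of least Euclidean norm in $\{w\in K\mid\|w-v\|_1\le1/\tau\}$.
Neither $K_\tau$ nor $\Pi$ depends on the data.
Clipping the coordinates of $w\in K$ to $[-\tau,\tau]$ moves it by at most $\sum_{j:|w_j|>\tau}|w_j|\le1/\tau$ in $\|\cdot\|_1$, and so gives a point of $K_\tau$.
By \eqref{eq:lipschitz},
\begin{align}\label{eq:clipping}
 L(\Pi(v))-\min_KL\le L(v)-\min_{K_\tau}L+\frac2\tau\qquad\text{for all }v\in K_\tau.
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Excess Risk with Private Features}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%

This section contains the main theorem.
We first describe the three mechanisms that it refers to.

\medskip\noindent
{\bf Mechanism A} (exponential mechanism).
Draw $w$ from $K$ with density proportional to $\exp(-NL(w)/4)$.
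Here and below, a density on a convex set is taken with respect to Lebesgue measure on its affine hull.

\medskip\noindent
{\bf Mechanism B} (localization in cubes).
The parameter is a power of two $a=2^{T-1}\ge1$.
Put $\tau=r_0:=1/a$, and for $k\in[T]$ put
\[
 a_k:=2^{T-k},\qquad \sigma_k:=\frac{a_k}{\sqrt d},\qquad r_k:=\frac{3a_k^{5/4}}{\sqrt d},\qquad
 \theta_k:=\frac{n\varepsilon_k}{4(r_{k-1}+2r_k)},
\]
where $\varepsilon_1:=\varepsilon/4$ and $\varepsilon_k:=\varepsilon/(8\sqrt{a_k})$ for $k\ge2$.
Start with $V_0:=K_\tau$, $u_0:=0$ and $f_0:=L$.
For $k=1,\dots,T$, do the following.
\begin{enumerate}
\item On the set $V_{k-1}+r_kB_\infty$, define the score
\begin{align}\label{eq:score}
 S_k(u):=f_{k-1}(u)+\min\big\{A(v-u)\ \big|\ v\in V_{k-1},\ \|v-u\|_\infty\le r_k\big\}.
\end{align}
\item Draw $u_k$ from this set with density proportional to $\exp\big(-\theta_kS_k(u)-\|u\|_2^2/(2\sigma_k^2)\big)$.
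\item Set $V_k:=V_{k-1}\cap(u_k+r_kB_\infty)$ and $f_k(v):=A(v-u_k)$.
\end{enumerate}
Finally, draw $\hat v$ from $V_T$ with density proportional to $\exp(-Nf_T(v)/(16r_T))$, and output $\Pi(\hat v)$.

\medskip
The center $u_1$ has small risk, but it may lie far outside the ball.
The later stages look for a feasible point with nearly the same predictions.
Their objectives involve only differences $v-u_k$, whose coordinates are small, so by \eqref{eq:sensitivity} they are cheap to optimize privately.

\medskip\noindent
{\bf Mechanism C} (primal-dual perturbation).
Put $\tau:=\sqrt\varepsilon$ and $\gamma:=16/(\varepsilon\sqrt n)$, and let
$\phi_i^\gamma(z):=\max_\alpha\{\alpha z-\phi_i^*(\alpha)-\gamma\alpha^2/2\}$
be the Moreau envelope of $\phi_i$.
Draw independent centered Laplace variables $\zeta_1,\dots,\zeta_n$ of scale $8\tau/\varepsilon$ and $\xi_1,\dots,\xi_d$ of scale $8/\varepsilon$.
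Output $\Pi(\hat v)$, where
\begin{align}\label{eq:perturbed}
 \hat v:=\argmin_{v\in K_\tau}\ \sum_{i\in[n]}\phi_i^\gamma(x_i^\top v+\zeta_i)-\xi^\top v+\frac{n\gamma}2\|v\|_2^2.
\end{align}
The vector $\xi$ adds a linear term to the primal objective, and $\zeta$ adds one to the dual objective.

\begin{theorem}\label{theo:main}
Assume \eqref{eq:standing}.
For every problem of the form \eqref{eq:erm}, Mechanisms A, B and C are $(\varepsilon,0)$-feature-private and satisfy the following bounds.

Case (i) Mechanism A has $\displaystyle\cE\le\frac{4\sqrt d}{n\varepsilon}$.

Case (ii) If $d\ge n\varepsilon$, Mechanism B with $\rho^{1/4}\le a<2\rho^{1/4}$ has $\displaystyle\cE\le C\Big(\frac1{n\varepsilon}+\frac1{(dn\varepsilon)^{1/4}}\Big)$.

Case (iii) Mechanism C has $\displaystyle\cE\le C\Big(\frac1{n\varepsilon}+\frac1{\sqrt{d\varepsilon}}\Big)$.

\noindent
Conversely, every $(\varepsilon,\delta)$-feature-private mechanism $\cM$ for the SVM \eqref{eq:svm} has
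\begin{align}\label{eq:lower}
 \cE(\cM)\ge c\left(\frac1{n\varepsilon}+\min\Big\{\frac{\sqrt d}{n\varepsilon},\ \frac1{(dn\varepsilon)^{1/4}},\ \frac1{\sqrt{d\varepsilon}}\Big\}\right).
\end{align}
\end{theorem}

We prove Theorem~\ref{theo:main} in Appendix~\ref{app:proof}.
For $d\le n\varepsilon$ the minimum in \eqref{eq:lower} is its first term, so the best of the three mechanisms is optimal for all parameters in \eqref{eq:standing}.
Case (i) is a direct application of known facts to \eqref{eq:sensitivity}.
The new content is Cases (ii) and (iii) and the lower bound.

The lower bound lets a block of $s$ columns act as a hidden label.
A wider block can shift a prediction further, by about $\sqrt s$, but flipping it changes more entries, so it is less well hidden.
The choices $s=1$, $s\approx\sqrt\rho$ and $s\approx1/\varepsilon$ give the three terms of the minimum.
In particular, for $d\le n\varepsilon$ a single private binary column already forces the cost $\sqrt d/(n\varepsilon)$.

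Each step of the mechanisms is a convex program or a draw from a log-concave density.
We analyze exact solutions and exact samples, and we do not treat finite precision.
If the records are i.i.d., the standard Rademacher bound for linear classes turns the upper bounds into bounds on the normalized population excess risk, with an additional $O(1/\sqrt n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensions to Private Labels and Smooth Losses}\label{sec:extensions}
%%%%%%%%%%%%%%%%%%%%%%%%%

Let us now protect the labels too.
A label can change the loss of its instance by order $\sqrt d$, so \eqref{eq:sensitivity} has no analogue for labels.
However, Mechanism B reads the labels only in its first stage, where the density is strongly log-concave.
It is therefore enough to reduce $\theta_1$ and to choose a larger $a$.

\begin{theorem}\label{theo:labels}
Assume \eqref{eq:standing} with $\delta>0$.
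For every problem of the form \eqref{eq:erm}, there is an $(\varepsilon,\delta)$-feature-and-label-private mechanism with
\[
 \cE\le C\min\left\{\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon},\ \frac{\log^{1/4}(1/\delta)}{\sqrt{n\varepsilon}}\right\}.
\]
Conversely, for the SVM \eqref{eq:svm}, every mechanism that is $(\varepsilon,\delta)$-private with respect to the change of one label has $\cE\ge c\min\{\sqrt d/(n\varepsilon),1/\sqrt{n\varepsilon}\}$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.
The theorem shows that, once the labels are private, protecting all $nd$ feature entries as well costs at most a factor $O(\sqrt{\log(1/\delta)})$.
It also separates the two units of privacy.
For $d\gg(n\varepsilon)^2$ the optimal normalized excess risk at the record level is of constant order, whereas here it vanishes as $n\varepsilon$ grows.

We return to public labels for the last result.
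Call the loss \emph{$\beta$-smooth} if its derivative in $z$ is $\beta$-Lipschitz.

\begin{theorem}\label{theo:smooth}
Assume \eqref{eq:standing} with $\delta>0$, let $\beta>0$, and put $R:=(1+\min\{1,\beta\}\sqrt d)/(n\varepsilon)$.
For every problem of the form \eqref{eq:erm} with a $\beta$-smooth loss, there is an $(\varepsilon,\delta)$-feature-private mechanism with $\cE\le CR\sqrt{\log(1/\delta)}$.
If $d\le n\varepsilon$ or $\beta\le1/\sqrt d$, then for $K=B_2$ and some $\beta$-smooth loss, every $(\varepsilon,\delta)$-feature-private mechanism has $\cE\ge cR$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.
Logistic regression on the normalized rows corresponds to $\phi(y,z)=\sqrt d\log(1+e^{-yz/\sqrt d})$, for which $\beta=1/(4\sqrt d)$.
Its normalized excess risk is thus $O(\sqrt{\log(1/\delta)}/(n\varepsilon))$ in every dimension, while the SVM requires order $\sqrt d/(n\varepsilon)$ for $d\le n\varepsilon$.

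%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%

We determined the optimal excess risk of convex Lipschitz linear models under per-attribute differential privacy.
With public labels the rate is exact up to constants and is attained with pure privacy.
With private labels it is exact up to a factor $\sqrt{\log(1/\delta)}$.
In both cases it is bounded independently of the dimension, unlike the record-level rate.
Our results leave open the optimal rate for pure privacy with private labels, and the exact dependence on $\beta$ when $d>n\varepsilon$ and $\beta>1/\sqrt d$.

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proof}

All bounds in this appendix are on the excess risk before division by $\sqrt d$.
In this scale, the rate of Theorem~\ref{theo:main} is $\sqrt d/N+\min\{\rho,\rho^{1/4},\varepsilon^{-1/2}\}$.
We begin with four lemmas.

\begin{lemma}[\cite{mcsherry2007}]\label{lemma:em}
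Let $\pi$ be a finite nonzero measure, and let $S,S'$ be bounded functions with $|S-S'|\le\Delta$.
The distributions proportional to $e^{-\theta S}\pi$ and $e^{-\theta S'}\pi$ are $(2\theta\Delta,0)$-indistinguishable.
\end{lemma}

\begin{lemma}[\cite{kalai2006,deklerk2018}]\label{lemma:gibbs}
Let $f$ be convex on $\RR^d$, and let $v$ have density proportional to $e^{-\theta f}$ on a compact convex set $V$.
Then $\EE f(v)-\min_Vf\le d/\theta$.
\end{lemma}
\begin{proof}
We may assume that the minimum is $f(0)=0$.
Let $m=\dim V$ and $Z(\theta)=\int_Ve^{-\theta f}$.
For $0<\lambda<1$ we have $\lambda V\subseteq V$ and $f(\lambda v)\le\lambda f(v)$, so $Z(\theta)\ge\lambda^mZ(\lambda\theta)$.
Thus $\theta^mZ(\theta)$ is nondecreasing, which gives $\EE f(v)=-Z'(\theta)/Z(\theta)\le m/\theta$.
\end{proof}

\begin{lemma}\label{lemma:gauss}
Assume \eqref{eq:standing} with $\delta>0$, and put $\mu:=\varepsilon/(2\sqrt{\log(1/\delta)})$.

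(a) Let $F,F'$ be $\sigma^{-2}$-strongly convex on a convex body, and let $F-F'$ be $\Lambda$-Lipschitz with $\Lambda\sigma\le\mu$.
Then the densities proportional to $e^{-F}$ and $e^{-F'}$ are $(\varepsilon,\delta)$-indistinguishable.

(b) Fix a neighbor relation.
Suppose that at each $w\in K$ a subgradient of $L$ can be chosen that changes by at most $\Delta$ in $\|\cdot\|_2$ between neighbors.
Then some $(\varepsilon,\delta)$-private mechanism has excess risk at most $3\sqrt d\,\Delta/\mu$.
\end{lemma}
\begin{proof}
The log-likelihood ratio between $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ has law $\mathcal N(\mu^2/2,\mu^2)$.
Since $\mu^2/2\le\varepsilon/8$, it exceeds $\varepsilon$ with probability at most $\exp(-(7\varepsilon/8)^2/(2\mu^2))\le\delta$.
These two normal distributions are therefore $(\varepsilon,\delta)$-indistinguishable.
The main privacy theorem of~\cite{gopi2022} states that the privacy curve of the two densities in (a) is dominated by that of $\mathcal N(0,1)$ and $\mathcal N(\Lambda\sigma,1)$.
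This proves (a).

Part (b) is noisy subgradient descent~\cite{bassily2014}.
Run $J\ge\mu^2/\Delta^2$ projected steps, adding $\mathcal N(0,J\Delta^2\mu^{-2}I)$ to each subgradient.
By composition of Gaussian mechanisms~\cite{dong2022}, the privacy curve is dominated by that of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.
The noisy subgradients have second moment at most $d+dJ\Delta^2/\mu^2\le2dJ\Delta^2/\mu^2$, and $K$ has diameter at most $2$.
The standard bound for the averaged iterate is then $2\sqrt{2d}\,\Delta/\mu$.
\end{proof}

\begin{lemma}\label{lemma:test}
Assume \eqref{eq:standing}.
Let $b$ be uniform on $\{\pm1\}^G$, and let a dataset depend on $b$ so that flipping one $b_g$ changes at most $3/\varepsilon$ protected entries (features or labels).
Let $w$ be the output of an $(\varepsilon,\delta)$-private mechanism on this dataset.

(a) For every $g\in[G]$ and every real function $\psi$, we have $\Pr[b_g\psi(w)\le0]\ge1/61$.

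(b) Suppose that $K=B_2$ and that $L(w)=\mathrm{const}-\Lambda v^\top w$ on $K$, where $\Lambda>0$, $v=G^{-1/2}\sum_gb_ge_g$, and $e_1,\dots,e_G$ are fixed orthonormal vectors.
Then the excess risk, averaged over $b$, is at least $\Lambda/122$.
\end{lemma}
\begin{proof}
(a) Fix the other bits.
Let $P_\pm$ be the law of $w$ for $b_g=\pm1$, and let $E=\{\psi\le0\}$.
Group privacy gives $P_-(E)\le e^3P_+(E)+(3/\varepsilon)e^3\delta\le e^3P_+(E)+1/3$.
Hence $P_+(E)+P_-(E^c)\ge\frac23e^{-3}$, and the probability in question is at least half of this.

(b) Since $\|w\|_2\le1=\|v\|_2$,
\[
 1-v^\top w\ge\frac12\|w-v\|_2^2\ge\frac1{2G}\,\big|\{g\mid b_ge_g^\top w\le0\}\big|.
\]
Multiply by $\Lambda$, take expectations and apply (a).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

\paragraph{Case (i).}
By \eqref{eq:sensitivity}, one entry changes $L$ by at most $2/n$ on $K$.
Lemma~\ref{lemma:em} with $\theta=N/4$ gives privacy, and Lemma~\ref{lemma:gibbs} gives excess risk at most $4\rho$.

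\paragraph{Case (ii), privacy.}
Fix the earlier outputs $u_1,\dots,u_{k-1}$.
They determine $V_{k-1}$, which is nonempty, compact, convex, and contained in $B_2\cap(u_{k-1}+r_{k-1}B_\infty)$.
So the domain of $S_k$ is a convex body that does not otherwise depend on the data.
On it, $S_k$ is bounded and convex, because the second term of \eqref{eq:score} is a partial minimum of a jointly convex function over a convex set.

Every $u$ in the domain has $\|u-u_{k-1}\|_\infty\le r_{k-1}+r_k$.
By \eqref{eq:sensitivity}, one entry changes the first term of \eqref{eq:score} by at most $2(r_{k-1}+r_k)/n$ and the second by at most $2r_k/n$.
Lemma~\ref{lemma:em} and the choice of $\theta_k$ show that stage $k$ is $(\varepsilon_k,0)$-private.
Likewise, one entry changes $f_T$ by at most $2r_T/n$ on $V_T$, so the last draw is $(\varepsilon/4,0)$-private.
The total is at most
$\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8\sum_{j\ge0}2^{-j/2}<\varepsilon$.

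\paragraph{Case (ii), excess risk.}
Write $f_k^{\min}:=\min_{V_k}f_k$.
Each $f_k$, including $f_0$, satisfies $|f_k(v)-f_k(v')|\le A(v-v')$.
By definition, $S_k(u_k)=f_{k-1}(u_k)+f_k^{\min}$.
Therefore
\[
 f_{k-1}(\hat v)\le f_{k-1}(u_k)+A(\hat v-u_k)=S_k(u_k)+f_k(\hat v)-f_k^{\min}.
\]
Subtracting $f_{k-1}^{\min}$ and iterating over $k$ gives
\begin{align}\label{eq:telescope}
 L(\hat v)-\min_{K_\tau}L\le\sum_{k\in[T]}\big(S_k(u_k)-f_{k-1}^{\min}\big)+f_T(\hat v)-f_T^{\min}.
\end{align}

We bound the $k$th summand conditionally on $u_1,\dots,u_{k-1}$.
Let $\pi:=\mathcal N(0,\sigma_k^2I)$, and put $S_k=+\infty$ outside its domain.
The law $P$ of $u_k$ is proportional to $e^{-\theta_kS_k}\pi$, so it minimizes $Q\mapsto\theta_k\EE_QS_k+\KL(Q\|\pi)$.
As $\KL(P\|\pi)\ge0$, every distribution $Q$ satisfies
\begin{align}\label{eq:variational}
 \EE_PS_k\le\EE_QS_k+\KL(Q\|\pi)/\theta_k.
\end{align}
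Let $v^*$ minimize $f_{k-1}$ on $V_{k-1}$.
Take $Q$ to be the law of $v^*+\sigma_kZ$, where $Z$ is a standard Gaussian vector conditioned on $\|Z\|_\infty\le r_k/\sigma_k=3a_k^{1/4}$.
The coordinates of $Z$ are independent and symmetric with variance at most $1$.
Thus $\EE|x_i^\top Z|\le\sqrt d$ and $\EE A(\sigma_kZ)\le a_k$.
The point $v^*$ is feasible in \eqref{eq:score} for $u=v^*+\sigma_kZ$, so
\[
 \EE_QS_k\le f_{k-1}(v^*)+2\,\EE A(\sigma_kZ)\le f_{k-1}^{\min}+2a_k.
\]
Let $p$ be the probability that a standard normal variable exceeds $3a_k^{1/4}$ in absolute value.
Then $p\le2\exp(-\frac92\sqrt{a_k})\le1/(2a_k^2)$, because $\log(4x^2)\le\frac92\sqrt x$ for $x\ge1$.
On the support of $Q$,
\[
 \log\frac{dQ}{d\pi}(u)=\frac{\|u\|_2^2-\|u-v^*\|_2^2}{2\sigma_k^2}+d\log\frac1{1-p}.
\]
Using $\EE_Qu=v^*$, $\|v^*\|_2\le1$ and $p\le1/2$, we get
$\KL(Q\|\pi)\le1/(2\sigma_k^2)+2dp\le3d/(2a_k^2)$.
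Now \eqref{eq:variational} gives, for any value of $\theta_k>0$,
\begin{align}\label{eq:stage}
 \EE\big[S_k(u_k)-f_{k-1}^{\min}\big]\le2a_k+\frac{3d}{2a_k^2\theta_k}.
\end{align}
With our choice of $\theta_k$, the last term equals $6d(r_{k-1}+2r_k)/(n\varepsilon_ka_k^2)$.
For $k=1$ it is at most $24\rho/a^3+144\sqrt d/N$.
For $k\ge2$ we have $r_{k-1}\le3r_k$, so it is at most $720\,a_k^{-1/4}\sqrt d/N$.
The $a_k$ are distinct powers of two, so $\sum_ka_k\le2a$ and $\sum_ka_k^{-1/4}\le7$.
By Lemma~\ref{lemma:gibbs}, the last term of \eqref{eq:telescope} has expectation at most $16r_Td/N=48\sqrt d/N$.
Adding the clipping cost $2/\tau=2a$ from \eqref{eq:clipping}, the excess risk is at most
\begin{align}\label{eq:B-total}
 C\Big(a+\frac\rho{a^3}+\frac{\sqrt d}N\Big)
\end{align}
for every power of two $a\ge1$.
For $\rho^{1/4}\le a<2\rho^{1/4}$ this is the claimed bound.

\paragraph{Case (iii), privacy.}
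Write $\eta=(\zeta,\xi)\in\RR^{n+d}$.
The function $\phi_i^\gamma$ is differentiable, and its derivative is the maximizer $\alpha$ in its definition.
This maximizer lies in $\mathrm{dom}\,\phi_i^*\subseteq[-1,1]$.
Hence $v$ solves \eqref{eq:perturbed} if and only if some $\alpha\in[-1,1]^n$ satisfies
\begin{align}\label{eq:kkt}
 \zeta_i\in\partial\phi_i^*(\alpha_i)+\gamma\alpha_i-x_i^\top v\quad(i\in[n]),\qquad
 \xi\in\partial I_{K_\tau}(v)+n\gamma v+X^\top\alpha,
\end{align}
where $I_{K_\tau}$ is the convex indicator function.
The pair $(\alpha,v)$ is uniquely determined by $X$ and $\eta$.
Introduce the mutually dual norms
\[
 \|(\alpha,v)\|^2:=\gamma\|\alpha\|_2^2+n\gamma\|v\|_2^2,\qquad
 \|(\zeta,\xi)\|_*^2:=\frac{\|\zeta\|_2^2}\gamma+\frac{\|\xi\|_2^2}{n\gamma}.
\]
Let $(\alpha,v)$ and $(\bar\alpha,\bar v)$ solve \eqref{eq:kkt} for $\eta$ and $\bar\eta$, with the same $X$.
Subtract the two systems and take the inner product with $(\alpha-\bar\alpha,v-\bar v)$.
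The terms with $X$ cancel, and subdifferentials are monotone, so
$\langle\eta-\bar\eta,(\alpha-\bar\alpha,v-\bar v)\rangle\ge\|(\alpha-\bar\alpha,v-\bar v)\|^2$.
Consequently,
\begin{align}\label{eq:nonexpansive}
 \|(\alpha-\bar\alpha,v-\bar v)\|\le\|\eta-\bar\eta\|_*.
\end{align}

Now let $X'$ be obtained by adding $\Delta\in[-2,2]$ to $x_{ij}$.
Define a map $\Gamma:\RR^{n+d}\to\RR^{n+d}$ as follows.
Given $\eta$, let $(\alpha,v)$ solve \eqref{eq:kkt} for $(X,\eta)$.
Then replace $\zeta_i$ by $\zeta_i-\Delta v_j$ and $\xi_j$ by $\xi_j+\Delta\alpha_i$, and keep the other coordinates.
The same pair $(\alpha,v)$ solves \eqref{eq:kkt} for $(X',\Gamma(\eta))$.
So the mechanism returns the same point on $(X,\eta)$ and on $(X',\Gamma(\eta))$.

The two shifts have sizes at most $2\tau$ and $2$.
The Laplace density $\nu$ of $\eta$ therefore satisfies $\nu(\Gamma(\eta))\ge e^{-\varepsilon/2}\nu(\eta)$.
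Next, put $\Psi(\eta):=\Gamma(\eta)-\eta$.
By \eqref{eq:nonexpansive},
\[
 \|\Psi(\eta)-\Psi(\bar\eta)\|_*^2
 =\frac{\Delta^2}{n\gamma^2}\Big(n\gamma(v_j-\bar v_j)^2+\gamma(\alpha_i-\bar\alpha_i)^2\Big)
 \le\Big(\frac\varepsilon8\Big)^2\|\eta-\bar\eta\|_*^2.
\]
Thus $\Gamma$ is Lipschitz and injective.
The derivative of $\Psi$ exists almost everywhere, has rank at most two, and has eigenvalues of modulus at most $\varepsilon/8$.
Hence $|\det D\Gamma|\ge(1-\varepsilon/8)^2\ge e^{-\varepsilon/2}$ almost everywhere.

Fix an event $E$, and let $U$ be the set of $\eta$ for which the output on $(X,\eta)$ lies in $E$.
The change of variables formula for injective Lipschitz maps~\cite[\S3.3]{evans2015} gives
\[
 \Pr[\cM(X',y)\in E]\ge\int_{\Gamma(U)}\nu=\int_U\nu(\Gamma(\eta))\,|\det D\Gamma(\eta)|\,d\eta\ge e^{-\varepsilon}\Pr[\cM(X,y)\in E].
\]
Exchanging $X$ and $X'$ gives the reverse inequality.

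\paragraph{Case (iii), excess risk.}
We have $\phi_i-\gamma/2\le\phi_i^\gamma\le\phi_i$ and $|\phi_i(z+\zeta_i)-\phi_i(z)|\le|\zeta_i|$.
Compare the objective \eqref{eq:perturbed} at $\hat v$ and at a minimizer of $L$ on $K_\tau\subseteq B_2$.
This yields
\[
 L(\hat v)-\min_{K_\tau}L\le\gamma+\frac{2\|\zeta\|_1}n+\frac{2\|\xi\|_2}n.
\]
Taking expectations and using \eqref{eq:clipping}, the excess risk is at most
\[
 \frac{16}{\sqrt{\varepsilon N}}+\frac{16\tau}\varepsilon+\frac{16\sqrt{2d}}N+\frac2\tau
 \le\frac{34}{\sqrt\varepsilon}+\frac{23\sqrt d}N.
\]

\paragraph{Lower bound, first term.}
Put $M:=\lfloor1/\varepsilon\rfloor$, so that $1/(2\varepsilon)\le M\le n$.
In every construction we pad the dataset to $n$ instances with zero rows, whose loss is constant.
For $b\in\{\pm1\}^d$, take $M$ rows equal to $b/5$, with label $+1$.
On $B_2$ all predictions are at most $\kappa$ in absolute value, so the loss \eqref{eq:svm} is linear there.
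Flipping $b_j$ changes $M$ entries.
Lemma~\ref{lemma:test}(b) applies with $G=d$ and $\Lambda=M\sqrt d/(5n)$, and shows that the worst-case excess risk is at least
\begin{align}\label{eq:lower-linear}
 c\sqrt d/N.
\end{align}
If $d<3$, then $\rho\le2\sqrt d/N$.
If $N<12$, then $\rho^{1/4}\le\sqrt d\le12\sqrt d/N$.
In both cases \eqref{eq:lower-linear} already implies \eqref{eq:lower}, so we now assume $d\ge3$ and $N\ge12$.

\paragraph{Lower bound, second term.}
Let $D$ be the power of two with $d/6<D\le d/3$.
Let $h_1,\dots,h_D\in\{\pm1\}^D$ be the rows of a Hadamard matrix.
Define
\[
 s:=\max\big\{1,\min\{\lfloor\sqrt\rho\rfloor,M\}\big\},\quad
 m:=\Big\lfloor\frac Ms\Big\rfloor,\quad
 G:=\min\Big\{D,\Big\lfloor\frac n{12m}\Big\rfloor\Big\},\quad
 t:=\frac12\min\Big\{\sqrt s,\sqrt{\frac DG}\Big\}.
\]
Then $s\le D$, because $\sqrt\rho\le\sqrt{d/12}\le d/6$.
Also $m\ge1/(4s\varepsilon)$, and $G\ge1$ because $n/(12m)\ge N/12$.
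Finally $t\le\sqrt D/2\le2\kappa$, so $\lambda:=1-t/\kappa$ lies in $[-1,1]$.

We use three blocks of $D$, $s$ and $D$ columns, and set all other columns to zero.
For $b\in\{\pm1\}^G$ and $g\in[G]$, consider the vectors
\[
 x^{(1)}=(\one_D,0,0),\qquad x^{(2)}=(\lambda\one_D,\one_s,0),\qquad x^{(3)}_g=(\one_D,b_g\one_s,h_g).
\]
For each $g$, list the four vectors $x^{(1)},x^{(1)},x^{(2)},x_g^{(3)}$, and repeat this list $m$ times.
Every listed vector $x$ contributes the three instances $(x,+1),(x,+1),(x,-1)$.
This uses $12mG\le n$ instances, and flipping $b_g$ changes $3ms\le3/\varepsilon$ entries.
With $z=x^\top w$, the three instances have total loss
\begin{align}\label{eq:triple}
 2\max\{0,\kappa-z\}+\max\{0,\kappa+z\}\ge2\kappa+|z-\kappa|,
\end{align}
with equality at $z=\kappa$.
The vector
\[
 w^b:=\Big(\frac\kappa D\one_D,\ \frac ts\one_s,\ -\frac tD\sum_{g\in[G]}b_gh_g\Big)
\]
predicts $\kappa$ on every listed vector.
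Its squared norm is $\kappa^2/D+t^2/s+t^2G/D\le\frac6{25}+\frac14+\frac14<1$.
Hence $w^b$ is feasible and optimal.

For any $w$, let $z_1,z_2,z_{3,g}$ be the values of $x^\top w-\kappa$ at $x^{(1)},x^{(2)},x_g^{(3)}$.
Let $q_g(w)$ be the inner product of $h_g$ with the third block of $w$.
The coordinates in the second block of $w$ sum to $t+z_2-\lambda z_1$.
Therefore $b_gt+q_g(w)=z_{3,g}-z_1-b_g(z_2-\lambda z_1)$, and
\begin{align}\label{eq:residuals}
 |b_gt+q_g(w)|\le2|z_1|+|z_2|+|z_{3,g}|.
\end{align}
By \eqref{eq:triple} and \eqref{eq:residuals},
\[
 L(w)-L(w^b)\ge\frac mn\sum_{g\in[G]}|b_gt+q_g(w)|\ge\frac{mt}n\,\big|\{g\mid b_gq_g(w)\ge0\}\big|.
\]
Lemma~\ref{lemma:test}(a) with $\psi=-q_g$ shows that the excess risk, averaged over $b$, is at least $mGt/(61n)$.
It remains to evaluate this quantity.

If $\rho\le1$, then $s=1$, $m=M$, $t=1/2$ and $G\ge\min\{d/6,N/24\}\ge d/24$.
Thus $mG/n\ge\rho/48$, and the excess risk is at least $c\rho$.

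If $\rho>1$, then $\frac12\min\{\sqrt\rho,1/\varepsilon\}\le s\le\sqrt\rho$, and $n/(12m)\le Ns/3\le d/3<2D$.
It follows that $G\ge n/(24m)$ and $D/G\ge\rho/(2s)\ge s/2$.
Thus $mG/n\ge1/24$ and $t\ge\frac14\min\{\rho^{1/4},\varepsilon^{-1/2}\}$.

In both cases the worst-case excess risk is at least $c\min\{\rho,\rho^{1/4},\varepsilon^{-1/2}\}$.
Averaging this bound with \eqref{eq:lower-linear} and dividing by $\sqrt d$ gives \eqref{eq:lower}.
\qed

\subsection{Proof of Theorem~\ref{theo:labels}}

Let $\mu$ be as in Lemma~\ref{lemma:gauss}, and put $\bar\rho:=d/(n\mu)=2\rho\sqrt{\log(1/\delta)}$.
The upper bound to be proved is $C\min\{\bar\rho,\sqrt{\bar\rho}\}$.
Changing an entry or a label changes one summand of a subgradient of $L$, by at most $2\sqrt d/n$.
Lemma~\ref{lemma:gauss}(b) gives excess risk at most $6\bar\rho$, which settles the case $\bar\rho\le1$.

Suppose $\bar\rho>1$.
Run Mechanism B with $\sqrt{\bar\rho}\le a<2\sqrt{\bar\rho}$, and replace $\theta_1$ by $\bar\theta_1:=\min\{\theta_1,\mu n/(2a)\}$.
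Since $\bar\theta_1\le\theta_1$, the mechanism is still $(\varepsilon,0)$-feature-private.
A change of one label affects only the term $f_0=L$ of $S_1$.
It adds a $(2\bar\theta_1\sqrt d/n)$-Lipschitz function to the potential $\bar\theta_1S_1(u)+\|u\|_2^2/(2\sigma_1^2)$, which is $\sigma_1^{-2}$-strongly convex for both datasets.
We have $(2\bar\theta_1\sqrt d/n)\sigma_1=2\bar\theta_1a/n\le\mu$.
By Lemma~\ref{lemma:gauss}(a), the two laws of $u_1$ are $(\varepsilon,\delta)$-indistinguishable.
All later steps use only $u_1$, $X$ and fresh randomness, so with respect to this change they are post-processing.

For the excess risk, use $1/\bar\theta_1\le1/\theta_1+2a/(\mu n)$ in \eqref{eq:stage}.
This adds at most $3\bar\rho/a$ to \eqref{eq:B-total}.
Since $\rho\le\bar\rho$ and $\sqrt d/N\le\sqrt\rho$, the total is at most $C\sqrt{\bar\rho}$.

For the lower bound, let $D$ be the power of two with $d/2<D\le d$, and let $h_1,\dots,h_D$ be Hadamard rows padded with zeros to length $d$.
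Put $M:=\lfloor1/\varepsilon\rfloor$ and $G:=\min\{D,\lfloor n/M\rfloor\}\ge\frac12\min\{d,N\}$.
For each $g\in[G]$, take $M$ rows equal to $h_g/5$, with label $b_g$.
The loss \eqref{eq:svm} is linear on $B_2$, and flipping $b_g$ changes $M$ labels and nothing else.
Lemma~\ref{lemma:test}(b) applies with $e_g=h_g/\sqrt D$ and
\[
 \Lambda=\frac{M\sqrt{GD}}{5n}\ge\frac{\sqrt{d\min\{d,N\}}}{20N}=\frac1{20}\min\{\rho,\sqrt\rho\}.
\]
Dividing by $\sqrt d$ completes the proof.
\qed

\subsection{Proof of Theorem~\ref{theo:smooth}}

If $x$ and $x'$ differ in one coordinate and $w\in B_2$, then
\[
 \|\phi_i'(x^\top w)x-\phi_i'(x'^\top w)x'\|_2\le\|x-x'\|_2+\beta\,|(x-x')^\top w|\,\|x'\|_2\le2+2\beta\sqrt d.
\]
For $\beta\le1$, the upper bound follows from Lemma~\ref{lemma:gauss}(b) with $\Delta=(2+2\beta\sqrt d)/n$.
For $\beta>1$, it follows from Case (i) of Theorem~\ref{theo:main}.

For the lower bound, the proof of \eqref{eq:lower-linear} applies unchanged to the linear loss $\kappa-yz$, which is $\beta$-smooth for every $\beta$.
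This gives $\cE\ge c/N$, and suffices if $\beta\le1/\sqrt d$ or $d<12$.
Assume therefore $12\le d\le N$, and put $\bar\beta:=\min\{1,\beta\}$.
Let $H$ be the Huber function, equal to $\bar\beta z^2/2$ for $|z|\le1/\bar\beta$ and to $|z|-1/(2\bar\beta)$ otherwise.
The loss $\phi(y,z):=H(z-\kappa)$ is convex, $1$-Lipschitz and $\beta$-smooth.

Use the construction for the second term of the lower bound in Theorem~\ref{theo:main}, with one instance for each listed vector.
Here $\rho\le1$, so $t=1/2$ and $mG/n\ge\rho/48$.
The vector $w^b$ has zero loss on all listed vectors.
Whenever $b_gq_g(w)\ge0$, \eqref{eq:residuals} shows that one of $|z_1|,|z_2|,|z_{3,g}|$ is at least $1/8$.
Each of the $m$ lists of group $g$ then has loss at least $H(1/8)=\bar\beta/128$.
By Lemma~\ref{lemma:test}(a), the excess risk averaged over $b$ is at least $c\bar\beta mG/n$, and so $\cE\ge c\bar\beta\sqrt d/N$.
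Whichever of the two losses gives the larger bound has $\cE\ge cR$.
\qed

\end{document}
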